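# Linear convergence of a tilted relaxed gradient projection algorithm for split equality problems beyond bounded linear regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split equality problems in Hilbert spaces whose constraint sets are level sets of convex functions. We modify the relaxed gradient projection algorithm by applying a gradient step to the normals of its half-spaces as well. Suppose that, on bounded sets, the subgradients are Hölder continuous with exponent $\nu\in[0,1]$ and an error bound of order $r\ge1$ holds. For standard nonvanishing step sizes, the new algorithm converges linearly if $r\le1+\nu$, provided that the coupling operator has closed range when $r=1+\nu>1$. This includes tangential problems, for which bounded linear regularity fails. If $r<1+\nu$, constant step sizes give the rate of the gradient method for the linear equation alone, whatever the regularity constant. If $r>1+\nu$, no deterministic first-order method converges linearly on all such problems. For $r=1+\nu$ and closed range we also give an accelerated version.

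**Keywords:** Linear convergence; Split equality problem; Hölder error bound; Relaxed gradient projection algorithm; Gradient tracking

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. For continuous convex functions $c$ on $H_1$ and $q$ on $H_2$, put $C=\{c\le0\}$ and $Q=\{q\le0\}$. The split equality problem (SEP) of Moudafi [1] is to

$$\text{find } x\in C,\ y\in Q\ \text{ with }\ Ax=By. \tag{1.1}$$

With $S=C\times Q$ and $G=[A,-B]$, its solution set is $\Gamma=S\cap\ker G$.

Projections onto $C$ and $Q$ can be expensive. Moudafi [2] and Byrne and Moudafi [3] therefore used the half-spaces $C_k$ and $Q_k$ obtained by linearizing $c$ and $q$ at the current point $w_k=(x_k,y_k)$. The simultaneous version is the relaxed gradient projection algorithm

$$\text{(RGPA)}\qquad w_{k+1}=P_{C_k\times Q_k}(w_k-\gamma_kG^*Gw_k).$$

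Linear rates for such methods have been derived from bounded linear regularity. This means that on each bounded subset of $S$ there is $\beta>0$ with

$$\beta\, d_\Gamma(w)\le\|Gw\|. \tag{1.2}$$

For exact projections, see Wang et al. [4] on split feasibility and Shi et al. [5] on the SEP. Tian, Shi and Chen [6, Theorem 3.2] state that (1.2) gives $\|w_k-w^*\|\le\sigma p^{\gamma_1+\dots+\gamma_k}$ for the RGPA, with $w^*\in\Gamma$ and $p<1$, under three step size rules. They merge the two half-spaces by linearizing $c+q$, which makes no difference when $q\equiv0$.

Their statement needs an additional hypothesis on $c$ and $q$. The proof infers eventual feasibility from a constraint violation that tends to zero, and Example 4.1 shows that the conclusion can fail. It is enough to add that each of $c,q$ takes a negative value. Cegielski, Reich and Zalas [7] proved linear convergence of subgradient CQ methods under hypotheses of this kind. When (1.2) is weakened to a Hölder estimate, the general theory gives sublinear rates [8], and the RGPA can indeed be sublinear (Example 4.2).

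Better results are known when one can project onto the subspace exactly. Circumcentered methods then converge linearly on certain tangential families [9, 10]. The Polyak minorant method [11] keeps the linear equations in its subproblem. Its restarted acceleration by Deng, Lan and Lin [12] converges linearly when the orders of growth and smoothness agree, a principle that goes back to Nemirovskii and Nesterov [13]. For the SEP, these methods require solving linear systems with $G$ at every step. Salim et al. [14] use only products with the operator and its adjoint and obtain optimal linear rates, but for minimizing a single smooth strongly convex function.

We introduce a tilted RGPA (TRGPA). An iteration uses one value and subgradient of each of $c,q$, three products with each of $G,G^*$, and a projection onto an intersection of four half-spaces. We assume that, on bounded sets, the subgradients are $\nu$-Hölder and

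$$d_\Gamma(w)^r\le K\bigl(\|Gw\|+\max\{0,c(x),q(y)\}\bigr). \tag{1.3}$$

The corrected setting of [6] falls under $\nu=0$, $r=1$. Our results are as follows.

- For $r\le1+\nu$, an estimate of the form in [6] holds under all three step size rules (Theorem 3.2). Closed range of $G$ is assumed only when $r=1+\nu>1$.
- For $r<1+\nu$, the convergence factor can be taken to depend only on $G$ and the step sizes (Theorem 3.3). We give it explicitly for constant, Polyak and vanishing steps. This applies under (1.2) if $c,q$ have Hölder gradients and each takes a negative value.
- For $r=1+\nu$ and closed range, an accelerated version has the evaluation complexity of [12] without solving linear systems (Theorem 3.6). Its parameters depend on the constants of the problem.
- In infinite dimensions, the condition $r\le1+\nu$ cannot be weakened for any deterministic first-order method (Theorem 3.7).

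The update of the normals adapts gradient tracking from distributed optimization [15, 16]. Here the tracked vectors define half-spaces that contain $\Gamma$ however large the tracking error is.

## 2 Preliminaries

Let $H=H_1\times H_2$. Throughout, $G\ne0$, $\Gamma\neq\emptyset$, and $\partial c,\partial q$ are bounded on bounded sets. For $w=(x,y)$ put

$$h_1(w)=c(x),\qquad h_2(w)=q(y),\qquad h=\max\{0,h_1,h_2\}.$$

Let $P$ be the orthogonal projection onto $\ker G$, and let $R=I-P$. These two operators occur only in the analysis. Since $\Gamma\subseteq\ker G$,

$$d_\Gamma(w)^2=d_\Gamma(Pw)^2+\|Rw\|^2. \tag{2.1}$$

Set $\mu=\inf\{\|Gv\|:v\perp\ker G,\ \|v\|=1\}$. The range of $G$ is closed if and only if $\mu>0$. The letter $M$ denotes positive constants that do not depend on the iteration index and may change between occurrences.

We use two standard facts [17]. For a closed convex set $\Omega$ and $z\in\Omega$,

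$$\|P_\Omega u-z\|^2\le\|u-z\|^2-\|P_\Omega u-u\|^2. \tag{2.2}$$

A sequence is Fejér monotone with respect to $\Gamma$ if $\|w_{k+1}-z\|\le\|w_k-z\|$ for all $k$ and all $z\in\Gamma$. If in addition $d_\Gamma(w_k)\to0$, then it converges to some $w^*\in\Gamma$, and $\|w_k-w^*\|\le2d_\Gamma(w_k)$.

**Definition 2.1** Let $\nu\in[0,1]$ and $r\ge1$. The SEP is *$\nu$-smooth* if on each bounded set there is $L>0$ such that

$$\|g-g'\|\le L\|w-w'\|^\nu\quad\text{for } g\in\partial h_i(w),\ g'\in\partial h_i(w'),\ i=1,2, \tag{2.3}$$

where $0^0=1$. It is *$r$-regular* if on each bounded set there is $K>0$ such that (1.3) holds.

Under our standing assumptions every SEP is $0$-smooth. Convexity and (2.3) give

$$h_i(w')\le h_i(w)+\langle g,w'-w\rangle+L\|w'-w\|^{1+\nu}\quad\text{for } g\in\partial h_i(w). \tag{2.4}$$

The next lemma relates $r$-regularity to (1.2).

**Lemma 2.2** *Suppose that each of $c,q$ takes a negative value. Then the SEP is $r$-regular if and only if an estimate $d_\Gamma(w)^r\le M\|Gw\|$ holds on each bounded subset of $S$. In particular, $1$-regularity is then equivalent to bounded linear regularity.*

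*Proof* Necessity is clear. For sufficiency we use Robinson's estimate [18]. If $\phi$ is convex and $\phi(\bar x)<0<\phi(x)$, then moving from $x$ toward $\bar x$ shows that

$$d_{\{\phi\le0\}}(x)\le\|x-\bar x\|\,\phi(x)/|\phi(\bar x)|. \tag{2.5}$$

Hence $d_S\le Mh$ on bounded sets. The assumed estimate at $P_Sw$ gives $d_\Gamma(w)\le d_S(w)+M(\|Gw\|+\|G\|d_S(w))^{1/r}$, and (1.3) follows. □

**Lemma 2.3** *If the SEP is $\nu$-smooth and $r$-regular with $r<1+\nu$, then $G$ has closed range.*

*Proof* Otherwise there are unit vectors $v_n\perp\ker G$ with $Gv_n\to0$. Their weak cluster points lie in $\ker G\cap(\ker G)^\perp$, so $v_n\rightharpoonup0$. Fix $z\in\Gamma$, $g^i\in\partial h_i(z)$ and $t\in(0,1]$. By (2.1), (1.3) and (2.4),

$$t^r\le d_\Gamma(z+tv_n)^r\le K\bigl(t\|Gv_n\|+t\max_i|\langle g^i,v_n\rangle|+Lt^{1+\nu}\bigr).$$

Letting $n\to\infty$ gives $t^r\le KLt^{1+\nu}$, which is false for small $t$. □

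The following class is $2$-regular even when $S$ only touches $\ker G$.

**Lemma 2.4** *Let $c,q$ be strongly convex, each taking a negative value. Suppose that $G$ has closed range and that each of $A,B$ is surjective or bounded below. Then the SEP is $2$-regular.*

*Proof* We have $\|Rw\|\le\|Gw\|/\mu$, and $h$ is Lipschitz on bounded sets. So it suffices to prove $d_\Gamma^2\le Mh$ on bounded subsets of $\ker G$. If $h_1,h_2$ are both negative at some point of $\ker G$, this follows from (2.5) applied to $\max\{h_1,h_2\}$ on $\ker G$.

Otherwise, the theorem of the alternative for convex inequalities [19] gives $\omega_1,\omega_2\ge0$ with sum $1$ such that $\phi=\omega_1h_1+\omega_2h_2\ge0$ on $\ker G$. Fix $\bar w=(\bar x,\bar y)\in\Gamma$, so that $\phi(\bar w)=0$. For $w\in\ker G$, strong convexity and $\phi((w+\bar w)/2)\ge0$ yield

$$\omega_1\|x-\bar x\|^2+\omega_2\|y-\bar y\|^2\le M\phi(w)\le Mh(w).$$

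This suffices if both weights are positive. If $\omega_2=0$, then $B$ is not surjective, since otherwise a point with $c(x)<0$ could be completed to an element of $\ker G$. Thus $B$ is bounded below, and $B(y-\bar y)=A(x-\bar x)$ gives $\|y-\bar y\|\le M\|x-\bar x\|$. The case $\omega_1=0$ is symmetric. □

Finally, let $T$ be the gradient step of Polyak type

$$Tv=v-\frac{\|Gv\|^2}{\|G^*Gv\|^2}\,G^*Gv,\qquad Tv=v\ \text{ if } Gv=0.$$

**Lemma 2.5** *We have $PTv=Pv$. If $\mu>0$, then*

$$\|RTv\|\le\lambda\|Rv\|,\qquad \lambda:=\frac{\|G\|^2-\mu^2}{\|G\|^2+\mu^2}<1.$$

*Proof* The first claim holds because $PG^*=0$. On $(\ker G)^\perp$ the spectrum of $G^*G$ lies in $[\mu^2,\|G\|^2]$. Hence, for $\gamma\ge0$,

$$\|R(v-\gamma G^*Gv)\|\le\max\{1-\gamma\mu^2,\ \gamma\|G\|^2-1\}\,\|Rv\|. \tag{2.6}$$

The step size in $T$ minimizes the left side, and the least value of the factor on the right is $\lambda$. □

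## 3 Main results

We first describe the half-spaces. Given points $z_k$, choose $g_k^i\in\partial h_i(z_k)$ for $i=1,2$. Starting from $a_0^i=Tg_0^i$, set

$$a_k^i=T(a_{k-1}^i+g_k^i-g_{k-1}^i). \tag{3.1}$$

By induction, $Pa_k^i=Pg_k^i$. Define

$$\begin{gathered}m_k^i(w)=h_i(z_k)+\langle g_k^i,w-z_k\rangle,\qquad \ell_k^i(w)=m_k^i(w)+\langle a_k^i-g_k^i,w\rangle,\\ S_k=\{w\in H: m_k^i(w)\le0,\ \ell_k^i(w)\le0,\ i=1,2\}.\end{gathered} \tag{3.2}$$

The algorithm starts at any $w_0\in H$ and takes $z_k=w_k$:

$$\text{(TRGPA)}\qquad u_k=w_k-\gamma_kG^*Gw_k,\qquad w_{k+1}=P_{S_k}u_k. \tag{3.3}$$

The inequalities $m_k^i\le0$ describe $C_k\times Q_k$, and the inequalities $\ell_k^i\le0$ are their tilted copies. By duality, the projection is a quadratic program in four nonnegative variables.

**Lemma 3.1** *Whenever $Pa_k^i=Pg_k^i$ for $i=1,2$, we have $\Gamma\subseteq S_k$ and*

$$m_k^i(Pw)\le\|Ra_k^i\|\,\|Rw\|\quad\text{for all } w\in S_k. \tag{3.4}$$

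*Proof* The hypothesis gives $\ell_k^i(w)=m_k^i(Pw)+\langle Ra_k^i,Rw\rangle$, which proves (3.4). On $\Gamma$ we have $\ell_k^i=m_k^i\le h_i\le0$. □

We allow all step sizes $\gamma_k\ge0$ such that, for some $\varepsilon\in(0,1]$,

$$\sum_k\gamma_k=\infty,\qquad \gamma_k\|G^*Gw_k\|^2\le(2-\varepsilon)\|Gw_k\|^2\ \text{ for all large } k. \tag{3.5}$$

This includes the following versions of the three rules in [6]:

- (a) $0<\liminf\gamma_k\le\limsup\gamma_k<2/\|G\|^2$;
- (b) $\gamma_k=\rho_k\|Gw_k\|^2/\|G^*Gw_k\|^2$ with $\rho_k\ge 0$ and $0<\liminf\rho_k\le\limsup\rho_k<2$, and $\gamma_k=1$ if $Gw_k=0$;
- (c) $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

**Theorem 3.2** *Let the SEP be $\nu$-smooth and $r$-regular with $1\le r\le1+\nu$. If $r=1+\nu>1$, assume also that $G$ has closed range. Under (3.5), the TRGPA converges to some $w^*\in\Gamma$, and there are $\sigma>0$ and $p\in(0,1)$ such that*

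$$\|w_k-w^*\|\le\sigma\,p^{\sum_{j<k}\min\{\gamma_j,1\}}\quad\text{for all }k. \tag{3.6}$$

*In particular, the convergence is linear under* (a) *and* (b). *If the step sizes are bounded, $\min\{\gamma_j,1\}$ may be replaced by $\gamma_j$ after changing $p$.*

*Proof* After discarding finitely many terms, we may assume that the inequality in (3.5) holds for all $k$. Put $d_k=d_\Gamma(w_k)$, $s_k=\|w_{k+1}-w_k\|$ and $\tau_k=\min\{\gamma_k,1\}$.

We first prove Fejér monotonicity. For $z\in\Gamma$, expanding $\|u_k-z\|^2$ and using (2.2) gives

$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-\varepsilon\gamma_k\|Gw_k\|^2-\|w_{k+1}-u_k\|^2.$$

Also $\|u_k-w_k\|^2\le2\gamma_k\|Gw_k\|^2$, so $s_k^2\le4\gamma_k\|Gw_k\|^2+2\|w_{k+1}-u_k\|^2$. Taking $z=P_\Gamma w_k$, we get

$$d_{k+1}^2\le d_k^2-\frac\varepsilon5\bigl(s_k^2+\gamma_k\|Gw_k\|^2\bigr). \tag{3.7}$$

The sequence is bounded. Fix $K,L$ for a ball containing all $w_k$ and $Pw_k$.

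Suppose that $r=1$. From $m_k^i(w_{k+1})\le0$ we get $h_i(w_k)\le\|g_k^i\|s_k$. Hence $d_k\le M(s_k+\|Gw_k\|)$, and (3.7) gives $d_{k+1}^2\le(1-\tau_k/M)d_k^2$. This proves (3.6).

Now suppose that $r>1$. Then $\nu>0$, and $\mu>0$ by hypothesis or by Lemma 2.3. Put $E_k=\max_i\|Ra_k^i\|^{1/\nu}$. By (3.1), (2.3) and Lemma 2.5,

$$E_{k+1}^\nu\le\lambda E_k^\nu+Ls_k^\nu. \tag{3.8}$$

Thus $E_k$ is bounded. Convexity of $t\mapsto t^{2/\nu}$ gives

$$E_{k+1}^2\le\lambda E_k^2+M_1s_k^2,\qquad M_1=(1-\lambda)^{1-2/\nu}L^{2/\nu}. \tag{3.9}$$

Next we apply the error bound at $Pw_{k+1}$. Let $t_k=s_k+\|Rw_k\|$. Both $\|Rw_{k+1}\|$ and $\|Pw_{k+1}-w_k\|$ are at most $t_k$. Therefore (2.4) and (3.4) imply

$$h_i(Pw_{k+1})\le m_k^i(Pw_{k+1})+Lt_k^{1+\nu}\le E_k^\nu t_k+Lt_k^{1+\nu}.$$

With $\delta_k=d_\Gamma(Pw_k)$ and $\theta=(1+\nu)/r\ge1$, it follows that

$$\delta_{k+1}\le M(E_k+t_k)^\theta. \tag{3.10}$$

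We have $d_k\le t_k+\delta_{k+1}$ and $\|Rw_k\|\le\|Gw_k\|/\mu$, and $E_k+t_k$ is bounded. Hence

$$d_k^2\le M\bigl(E_k^2+s_k^2+\|Gw_k\|^2\bigr). \tag{3.11}$$

Finally, set $V_k=d_k^2+\omega E_k^2$ with $\omega=\varepsilon/(10M_1)$. By (3.7), (3.9) and (3.11),

$$V_{k+1}\le V_k-\frac\varepsilon{10}\bigl(s_k^2+\gamma_k\|Gw_k\|^2\bigr)-\omega(1-\lambda)E_k^2\le(1-\tau_k/M)V_k.$$

So $d_k^2\le V_0\exp(-M^{-1}\sum_{j<k}\tau_j)$. Since $\sum_j\tau_j=\infty$, Fejér monotonicity yields (3.6).

Under (a) and (b) we have $\liminf\tau_k>0$. For bounded step sizes, $\tau_k\ge\gamma_k/M$. This gives the last two assertions. □

The argument for $r=1$ also applies to the RGPA. It is the standard repair of [6, Theorem 3.2], in the spirit of [7], and we do not claim it as new. For smooth constraints, however, tilting improves the rate even in that case.

**Theorem 3.3** *Let the SEP be $\nu$-smooth and $r$-regular with $1\le r<1+\nu$. Then $\mu>0$, and the TRGPA has the following rates.*

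1. *If $\gamma_k\equiv\gamma\in(0,2/\|G\|^2)$, then $\|w_k-w^*\|=O(p^k)$ for every $p\in(0,1)$ with $p\ge\max\{1-\gamma\mu^2,\gamma\|G\|^2-1\}$.*
2. *Under* (b) *with $\rho_k\equiv1$, we have $\|w_k-w^*\|=O(p^k)$ for every $p\in(0,1)$ with $p\ge\lambda$.*
3. *Under* (c), *we have $\|w_k-w^*\|=O\bigl(\exp(-\mu^2\sum_{j<k}\gamma_j)\bigr)$.*

*The implied constants may depend on the problem, the step sizes, $w_0$ and $p$.*

*Proof* Lemma 2.3 gives $\mu>0$. Since also $\nu>0$, the derivations of (3.8) and (3.10) are valid, including for $r=1$. Now $1<\theta\le2$.

In the first two cases put $p_k=p$. In the third put $p_k=e^{-\mu^2\gamma_k}$ and $p=\max\{\lambda,1/2\}$. After discarding finitely many terms, Lemma 2.5 and (2.6) give

$$\lambda\le p\le p_k\le1,\qquad \|Ru_k\|\le p_k\|Rw_k\|.$$

Since $Pu_k=Pw_k$, it follows from (2.1) and (2.2) that

$$d_{k+1}^2\le d_\Gamma(u_k)^2\le p_k^2d_k^2+(1-p_k^2)\delta_k^2. \tag{3.12}$$

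Let $\Pi_k=\prod_{j<k}p_j$. Theorem 3.2 gives $d_k=O(\Pi_k^b)$ for some $b\in(0,1)$. We claim that

$$d_k=O(\Pi_k^b),\quad 0<b<1,\quad b\theta\ne1\qquad\Longrightarrow\qquad d_k=O\bigl(\Pi_k^{\min\{b\theta,1\}}\bigr). \tag{3.13}$$

Fejér monotonicity gives $s_k\le2d_k$, and hence $t_k\le3d_k$. By (3.8),

$$\frac{E_{k+1}^\nu}{\Pi_{k+1}^{b\nu}}\le p^{1-b\nu}\frac{E_k^\nu}{\Pi_k^{b\nu}}+M.$$

Thus $E_k=O(\Pi_k^b)$, and (3.10) gives $\delta_k=O(\Pi_k^{b\theta})$. Write $X_k=\Pi_k^2$ and divide (3.12) by $X_{k+1}\ge p^2X_k$. Since $b\theta<2$,

$$\frac{d_{k+1}^2}{X_{k+1}}-\frac{d_k^2}{X_k}\le M(X_k-X_{k+1})X_k^{b\theta-2}\le M\int_{X_{k+1}}^{X_k}t^{b\theta-2}\,dt.$$

Summation proves (3.13). Decrease the initial $b$, if necessary, so that $b\theta^j\ne1$ for all $j$. Finitely many applications of (3.13) then give $d_k=O(\Pi_k)$. □

The factor in part 1 cannot be lowered. Indeed, for $c=q\equiv-1$ the algorithm iterates $I-\gamma G^*G$, whose spectral radius on $(\ker G)^\perp$ is the stated maximum. Combining the two theorems with Lemmas 2.2 and 2.4 gives the following.

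**Corollary 3.4** *Suppose that each of $c,q$ takes a negative value and that* (3.5) *holds.*

1. *Under bounded linear regularity, the TRGPA satisfies* (3.6). *If the SEP is also $\nu$-smooth for some $\nu>0$, Theorem 3.3 applies.*
2. *Let $c,q$ be strongly convex, with gradients that are Lipschitz on bounded sets. Let $G$ have closed range, and let each of $A,B$ be surjective or bounded below. Then* (3.6) *holds with no regularity assumption.*

Part 2 covers every consistent SEP given by two solid ellipsoids, described by their quadratic inequalities, and two matrices of full rank.

We next accelerate the case $r=1+\nu$, using the Nesterov-type averaging and restarts of [12] and Chebyshev polynomials as in [14]. Let $\mu>0$ and $\kappa=\|G\|/\mu$. There is a polynomial $\pi$ of degree at most $\lceil\kappa\rceil$ with $\pi(0)=1$ and $|\pi|\le1/2$ on $[\mu^2,\|G\|^2]$; see [14, Section 6.3.1]. In Lemma 3.5 and Theorem 3.6 we replace $T$ by $\pi(G^*G)$, so that

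$$PTv=Pv,\qquad \|RTv\|\le\tfrac12\|Rv\|.$$

A *stage of length $N$* receives $w_0$, subgradients $g_0^i\in\partial h_i(w_0)$, and vectors $a_0^i$ with $Pa_0^i=Pg_0^i$. Put $v_0=w_0$ and $\alpha_k=2/(k+2)$. For $0\le k<N$, use (3.1) and (3.2) with

$$z_k=(1-\alpha_k)v_k+\alpha_kw_k,\qquad w_{k+1}=P_{S_k}(Tw_k),\qquad v_{k+1}=T\bigl((1-\alpha_k)v_k+\alpha_kw_{k+1}\bigr).$$

The output, which is the input of the next stage, is

$$\hat w=T^Nv_N,\qquad \hat g^i\in\partial h_i(\hat w),\qquad \hat a^i=T^N(a_{N-1}^i+\hat g^i-g_{N-1}^i).$$

Neither $T$ nor $P_{S_k}$ increases the distance to a point $z\in\Gamma$. So all of $w_k,v_k,z_k,\hat w$ lie within distance $\|w_0-z\|$ of $z$.

**Lemma 3.5** *Let $D>0$, $d_\Gamma(w_0)\le D$ and $\|Ra_0^i\|\le LD^\nu$ for $i=1,2$. Suppose that* (2.3) *holds on the closed ball of radius $9D$ about $P_\Gamma w_0$. Then, with an absolute constant $M$,*

$$h(Pv_N)\le MLD^{1+\nu}N^{-(1+3\nu)/2}.$$

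*Proof* All constants $M$ in this proof are absolute. For $z=P_\Gamma w_0$, (2.2) gives

$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-\tfrac34\|Rw_k\|^2-\|P(w_{k+1}-w_k)\|^2.$$

Summing and using $\|Rw_N\|\le\|w_N-z\|$, we obtain

$$\tfrac34\sum_{k\le N}\|Rw_k\|^2+\sum_{k<N}\|P(w_{k+1}-w_k)\|^2\le D^2. \tag{3.14}$$

The numbers $\beta_k=\frac k2\|Rv_k\|$ satisfy $\beta_0=0$ and $\beta_{k+1}\le\frac12(\beta_k+\|Rw_{k+1}\|)$. Hence $\sum_k\beta_k^2\le MD^2$. Moreover,

$$t_k:=\|Pv_{k+1}-z_k\|/\alpha_k\le\|P(w_{k+1}-w_k)\|+\beta_k+\|Rw_k\|,$$

so $\sum_{k<N}t_k^2\le MD^2$.

Fix $i$ and omit it from $m_k^i,g_k^i,a_k^i$. Put $f_k=h_i(Pv_k)$ and $\Delta_k=f_k-m_k(Pv_k)\ge0$. By (2.4) and (3.4),

$$f_{k+1}\le(1-\alpha_k)(f_k-\Delta_k)+\alpha_k\|Ra_k\|\|Rw_{k+1}\|+L(\alpha_kt_k)^{1+\nu}.$$

Multiplying by $(k+1)(k+2)$ and summing gives

$$N(N+1)f_N+\sum_{k<N}k(k+1)\Delta_k\le J+4LN^{1-\nu}\sum_{k<N}t_k^{1+\nu}, \tag{3.15}$$

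where $J=2\sum_{k<N}(k+1)\|Ra_k\|\|Rw_{k+1}\|$.

To estimate $J$, put

$$\zeta_j=2\sum_{k=j}^{N-1}(k-j+1)2^{j-k}\|Rw_{k+1}\|.$$

Then $\zeta_j\le8D$. Young's convolution inequality and (3.14) give $\sum_j\zeta_j^2\le MD^2$. By (3.1),

$$\|Ra_k\|\le2^{-k}\|Ra_0\|+\sum_{j=1}^k2^{j-k}\|g_j-g_{j-1}\|.$$

Since $k+1\le(j+1)(k-j+1)$, we deduce

$$J\le8LD^{1+\nu}+\sum_{j=1}^{N-1}(j+1)\zeta_j\|g_j-g_{j-1}\|. \tag{3.16}$$

For $1\le j<N$ and $\|u\|=\zeta_j/j$, convexity and (2.4) give

$$m_j(Pv_j+u)\le h_i(Pv_j+u)\le m_{j-1}(Pv_j+u)+L\bigl((2t_{j-1}+\zeta_j)/j\bigr)^{1+\nu}.$$

Here $m_{j-1}(Pv_j)-m_j(Pv_j)\le\Delta_j$. Maximizing $\langle g_j-g_{j-1},u\rangle$ over $u$ and multiplying by $j(j+1)$, we find

$$(j+1)\zeta_j\|g_j-g_{j-1}\|\le j(j+1)\Delta_j+2LN^{1-\nu}(2t_{j-1}+\zeta_j)^{1+\nu}.$$

Insert this into (3.16) and then into (3.15). The terms with $\Delta_j$ cancel. By Hölder's inequality, each remaining sum of powers is at most $MN^{(1-\nu)/2}D^{1+\nu}$. Thus $N^2f_N\le MLD^{1+\nu}N^{3(1-\nu)/2}$, as required. □

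**Theorem 3.6** *Let the SEP be $\nu$-smooth and $(1+\nu)$-regular, and let $G$ have closed range. Let $D>0$ with $D\ge d_\Gamma(w_0)$, and let $K,L$ be valid on the closed ball of radius $10D$ about $P_\Gamma w_0$. Start with $a_0^i=T^{n_0}g_0^i$, where $2^{-n_0}\|g_0^i\|\le LD^\nu$ for $i=1,2$. There is an absolute constant $M_0$ such that successive stages of length*

$$N=\bigl\lceil M_0(1+KL)^{2/(1+3\nu)}\bigr\rceil$$

*produce points $\hat w_1,\hat w_2,\dots$ with $\|\hat w_j-w^*\|\le2^{1-j}D$ for some $w^*\in\Gamma$. Each stage uses $N$ evaluations of $c,q$ and their subgradients, and $O(\kappa N)$ products with $G$ and $G^*$.*

*Proof* Consider a stage whose input satisfies the hypotheses of Lemma 3.5. Since $P\hat w=Pv_N$ and $\|R\hat w\|\le2^{-N}D$, we have

$$d_\Gamma(\hat w)\le\bigl(MKLN^{-(1+3\nu)/2}\bigr)^{1/(1+\nu)}D+2^{-N}D\le D/2$$

if $M_0$ is large enough. Any two subgradients of $h_i$ used in the stage differ by at most $2LD^\nu$. By induction, $\|Ra_k^i\|\le2LD^\nu$. Hence $\|R\hat a^i\|\le2^{2-N}LD^\nu\le L(D/2)^\nu$ when $N\ge3$.

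The output therefore satisfies the same bounds with $D/2$ in place of $D$. All points $P_\Gamma\hat w_j$ lie within the initial distance $D$ of $P_\Gamma w_0$, so $K$ and $L$ remain valid in later stages. Induction and Fejér monotonicity of $\{\hat w_j\}$ give the estimate. A stage applies $T$ at most $7N$ times. □

For $\nu=1$, accuracy $\epsilon\le D/2$ thus costs $O(\sqrt{1+KL}\,\log(D/\epsilon))$ evaluations and $O(\kappa)$ times as many products, after the initialization. These are the orders shown in [14] to be optimal for strongly convex minimization under linear equations, with $1+KL$ in place of the condition number. Here there are two constraints, and neither needs to be strongly convex.

We finally show that the threshold $r=1+\nu$ is exact. A *deterministic first-order method* chooses points $w_1,w_2,\dots$, each depending on the values and subgradients of $c$ returned at the earlier points. It may use $A,B,q$ without restriction. The proof uses the resisting oracle of Nemirovsky and Yudin [20] and smoothed maxima as in [21], placed at infinitely many scales.

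**Theorem 3.7** *Let $\nu\in[0,1]$, $r>1+\nu$ and $s>\frac{1+3\nu}{2(r-1-\nu)}$. For every deterministic first-order method there is a $\nu$-smooth, $r$-regular SEP in separable Hilbert spaces, with a choice of subgradients, such that*

$$d_\Gamma(w_k)\ge(4k)^{-s}\quad\text{for all } k\ge1.$$

*In this problem $G$ has rank one, and each of $c,q$ takes a negative value.*

*Proof* For $j\ge1$ and $1\le i\le n_j:=2^j$, set

$$\epsilon_j=n_j^{-s},\qquad \eta_j=\epsilon_jn_j^{-3/2},\qquad b_{ji}=2\eta_j(2n_j-i).$$

Let $X$ be the Hilbert sum of the spaces $\mathbb R^{2n_j}$. In the $j$th summand take orthonormal vectors $e_{ji}$, to be chosen later. Write $x_{ji}=\langle x,e_{ji}\rangle$ and $X_+=\{x:x_{ji}\ge0\text{ for all }j,i\}$. Define

$$\begin{gathered}\varphi_j(x)=\max_i(b_{ji}-x_{ji})_+,\qquad F_j(x)=\inf_{u\in X}\bigl\{\eta_j^\nu\varphi_j(x+u)+\|u\|^{1+\nu}\bigr\},\\ f=d_{X_+}^{1+\nu}+\sum_jj^{-2}F_j.\end{gathered}$$

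Since $0\le F_j(x)\le4+\|x\|$, the convex function $f$ is continuous. It vanishes on $Z=\{x:x_{ji}\ge b_{ji}\text{ for all }j,i\}$. This set is nonempty because $\sum_ib_{ji}^2\le16\epsilon_j^2$. Take $H_1=X\times\mathbb R$, $H_2=H_3=\mathbb R$ and

$$c(x,t)=f(x)-t,\qquad A(x,t)=t,\qquad B=0,\qquad q\equiv-1.$$

First we check smoothness. The parallelogram law and concavity of $t\mapsto t^{(1+\nu)/2}$ give

$$\|v+u\|^{1+\nu}+\|v-u\|^{1+\nu}\le2\|v\|^{1+\nu}+2\|u\|^{1+\nu}.$$

Both $F_j$ and $d_{X_+}^{1+\nu}$ are infimal convolutions with $\|\cdot\|^{1+\nu}$. Therefore $f(x+u)+f(x-u)-2f(x)\le6\|u\|^{1+\nu}$. For $g\in\partial f(x)$, it follows that $f(x+u)\le f(x)+\langle g,u\rangle+6\|u\|^{1+\nu}$. If also $g'\in\partial f(x')$, comparing the upper and lower bounds for $f(x'+u)$ gives

$$\langle g'-g,u\rangle\le6(\|x'-x\|+\|u\|)^{1+\nu}\quad\text{for all }u.$$

Taking $\|u\|=\|x'-x\|$, or letting $u\to0$ if $x'=x$, proves (2.3) with $L=24$.

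Next we check regularity. Let $x^+=P_{X_+}x$ and $D_j=(\sum_i(b_{ji}-x^+_{ji})_+^2)^{1/2}\le4\epsilon_j$. Then $F_j(x)\ge F_j(x^+)$ and $\varphi_j(x^++u)\ge(D_j-\|u\|)/\sqrt{n_j}$. Distinguishing whether $\|u\|\le D_j/2$, we get

$$F_j(x)\ge\min\Bigl\{\frac{\eta_j^\nu D_j}{2\sqrt{n_j}},\ \Bigl(\frac{D_j}2\Bigr)^{1+\nu}\Bigr\}\ge n_j^{-(1+3\nu)/2}\Bigl(\frac{D_j}4\Bigr)^{1+\nu}.$$

With $\delta=s(r-1-\nu)-(1+3\nu)/2>0$, this yields $(D_j/4)^r\le j^2n_j^{-\delta}f(x)$. Consequently,

$$d_Z(x)\le\|x-x^+\|+\sum_jD_j\le f(x)^{1/(1+\nu)}+Mf(x)^{1/r}.$$

Thus $\Gamma=Z\times\{0\}\times\mathbb R$. Since $f(x)\le h(w)+\|Gw\|$ and $d_\Gamma(w)\le d_Z(x)+\|Gw\|$, the SEP is $r$-regular.

It remains to choose the vectors. Define $f^k$ like $f$, but using only the indices $i\le k$ in $\varphi_j$ and $X_+$. Then $f^k\le f$. Moreover, $f^k(x)=f(x)$ whenever $x_{ji}=0$ for all $j$ and all $i\ge k$. Indeed, $\varphi_j$ and its truncation are $1$-Lipschitz, so both infima may be restricted to $\|u\|\le\eta_j$. For such $u$ and $k<i\le n_j$, we have $b_{ji}-u_{ji}\le b_{jk}-u_{jk}$.

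Let $x^k$ be the $X$-component of $w_k$. When the method chooses $w_k$, select $e_{jk}$, for every $j$ with $n_j\ge k$, orthogonal to $e_{j1},\dots,e_{j,k-1}$ and to $x^1,\dots,x^k$. This is possible because $2k-1<2n_j$. Answer the query using $f^k$ in place of $f$.

The completed construction has $x^k_{ji}=0$ for $i\ge k$. Hence $f^k(x^k)=f(x^k)$ and $\partial f^k(x^k)\subseteq\partial f(x^k)$, so every answer is correct. Given $k$, choose $j$ with $2k\le n_j<4k$. At least $n_j/2$ of the numbers $x^k_{ji}$ vanish, and therefore

$$d_\Gamma(w_k)\ge2n_j\eta_j\sqrt{n_j/2}\ge\epsilon_j\ge(4k)^{-s}.\qquad\square$$

## 4 Numerical examples

All figures below come from exact recursions. In the first two examples $q\equiv0$, so the RGPA coincides with the algorithm of [6].

**Example 4.1** Bounded linear regularity alone does not make the RGPA converge linearly. Let $H_1=H_2=H_3=\mathbb R$ and $A=B=1$. Let $c(0)=0$ and $c(x)=e^{-1/|x|}$ for $0<|x|\le1/2$, continued by its tangent lines. Then $c$ is convex, $S=\{0\}\times\mathbb R$, $\Gamma=\{0\}$, and (1.2) holds with $\beta=1$.

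Take $\gamma_k=1/2$, which satisfies (a), and $w_0=(0,1)\in S$. Then $w_1=(1/2,1/2)$. For $k\ge1$, induction gives

$$0<x_k\le y_k,\qquad x_{k+1}=x_k-x_k^2,\qquad y_{k+1}=(x_k+y_k)/2.$$

Hence $kx_k\to1$.

**Example 4.2** Let $H_1=\mathbb R^2$, $H_2=H_3=\mathbb R$, $A(s,t)=t$, $B=0$ and $c(s,t)=s^2+\beta s-t$ with $\beta\ge0$. Then $\Gamma=[-\beta,0]\times\{0\}\times\mathbb R$, and the SEP is $1$-smooth. It is $1$-regular for $\beta>0$. For $\beta=0$ it is $2$-regular, but (1.2) fails. With $\gamma_k=1$ and $s_0>0$, the first coordinates satisfy

$$\text{RGPA: }\ s_{k+1}=s_k-\frac{(s_k^2+\beta s_k)(2s_k+\beta)}{1+(2s_k+\beta)^2},\qquad\text{TRGPA: }\ s_{k+1}=\frac{s_k^2}{2s_k+\beta}.$$

| Case | RGPA | TRGPA |
|---|---|---|
| $\beta>0$ | $s_{k+1}/s_k\to1/(1+\beta^2)$ | $s_{k+1}\le s_k^2/\beta$ |
| $\beta=0$ | $s_k\sim1/(2\sqrt k)$ | $s_k=2^{-k}s_0$ |

For $\beta=0$ and $s_0=1$, the TRGPA reaches $s_k\le10^{-10}$ in 34 steps. The asymptotic formula for the RGPA gives about $2.5\cdot10^{19}$ steps. Since $\lambda=0$ here, the last row also shows that Theorem 3.3 does not extend to $r=1+\nu$.

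**Example 4.3** The closed range hypothesis cannot be omitted from Theorem 3.2. Let $H_1=H_3=\ell^2$, $H_2=\mathbb R$ and $\bar x=(i^{-2})_{i\ge1}$. Put

$$\begin{gathered}(Ax)_1=x_1,\qquad (Ax)_{i+1}=x_{i+1}-\frac{\bar x_{i+1}}{\bar x_i}x_i,\qquad By=ye_1,\\ c(x)=\|x\|^2-\|\bar x\|^2,\qquad q(y)=1-y.\end{gathered}$$

Then $\Gamma=\{(\bar x,1)\}$, and the SEP is $1$-smooth. The vector $v$ with $v_i=\bar x_i^{-1}\sum_{j\ge i}\bar x_j^2$ lies in $\ell^2$ and satisfies $A^*v=\bar x$. Hence

$$\|x-\bar x\|^2=c(x)+2\|\bar x\|^2q(y)-2\langle v,Gw\rangle,\qquad |y-1|\le\|x-\bar x\|+\|Gw\|.$$

So the SEP is $2$-regular. However, each application of $G^*G$ introduces at most one new coordinate of $\ell^2$. Starting from $w_0=0$, the $H_1$-component of the TRGPA iterate $w_k$ is therefore supported on the first $k$ coordinates. Thus $d_\Gamma(w_k)\ge(k+1)^{-2}$ for every choice of step sizes.
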